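# Consistency of Cross-Validation for the Group Lasso and Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider least-squares regression penalized by a sum of reproducing kernel Hilbert norms, with the regularization parameter chosen by ordinary $K$-fold cross-validation. For the Lasso, tuning for prediction is known to retain irrelevant variables. We determine when this conflict persists for multiple kernel learning. Under the usual range and correlation conditions, we give matching exponential upper and lower bounds on the probability of selecting a wrong set of kernels. For Gaussian noise and regular spectra, cross-validation is model consistent if and only if a smoothed count of the eigenvalues per octave of the active covariance operators tends to infinity. It is thus inconsistent for finite dimensional groups and for Gaussian kernels on scalar Gaussian variables, but consistent for Gaussian kernels in two or more dimensions and for Sobolev kernels. We also find the exact smoothness threshold that replaces the range condition, allow exponentially many kernels, and remove the correlation condition with adaptive weights.

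## 1. Introduction

Penalizing a sum of Hilbertian norms sets whole components of a predictor to zero. With reproducing kernel Hilbert spaces (RKHS), the method is known as multiple kernel learning (MKL), or as the COSSO (Lin and Zhang, 2006). Bach (2008) proved that it recovers the relevant components under a condition on correlation operators, provided that the regularization parameter tends to zero more slowly than $n^{-1/2}$. Later work treats many kernels (Bach, 2009), elastic-net penalties (Suzuki et al., 2011), spline expansions (Huang et al., 2010) and the iterates of algorithms (Garrigos et al., 2018). These results take the regularization parameter as given. In practice it is usually chosen by cross-validation.

Linear models suggest that this practice is incompatible with model consistency. Cross-validation with a fixed number of folds overselects (Shao, 1993; Zhang, 1993). So does the Lasso when it is tuned for prediction (Leng et al., 2006; Meinshausen and Bühlmann, 2006). More generally, no consistent selection rule attains the parametric minimax rate (Yang, 2005).

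We show that for MKL the conflict may disappear, and we characterize when it does. One parameter both removes the irrelevant components and smooths the relevant ones. When smoothing requires a parameter much larger than $n^{-1/2}$, tuning for prediction also removes the irrelevant components. Infinite dimension is not sufficient for this. What matters is the local density of the spectrum on a logarithmic scale.

The closest positive results are those of Yang (2007), on choosing between two procedures with well separated risks, and of Hall et al. (2007), on local smoothers with one bandwidth per variable. They rely on a wrong choice having a visible cost. In MKL, a false component that has just entered the path costs only $O(1/n)$, which is negligible compared with the risk. We therefore have to compare validation losses to a precision of $1/n$, uniformly over the data-dependent kernel weights.

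Section 2 formulates the problem and Section 3 gives the consistency results. Section 4 treats adaptive weights, and Section 5 gives examples. All proofs are in the appendices.

## 2. Problem Formulation

Let $X=(X_1,\dots,X_m)$, let $\mathcal F_j$ be an RKHS of functions of $X_j$ with kernel $k_j$, and let $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_m$. Define maps into $L^2(P_X)$ by
$$\iota_jh_j=h_j(X_j)-\mathbb Eh_j(X_j),\qquad \iota h=\sum_j\iota_jh_j .$$
The joint covariance operator is $\Sigma=\iota^*\iota$, with blocks $\Sigma_{ij}$. We write $\nu_{j1}\ge\nu_{j2}\ge\dots$ for the eigenvalues of $\Sigma_{jj}$, and $\mathcal H_j$ for the closure of the range of $\iota_j$. For $\theta\ge0$, put
$$N_j(\theta)=\sum_k\frac{\theta\nu_{jk}}{1+\theta\nu_{jk}},\qquad V_j(\theta)=\sum_k\frac{(\theta\nu_{jk})^2}{(1+\theta\nu_{jk})^2},\qquad D_j(\theta)=\sum_k\frac{(\theta\nu_{jk})^2}{(1+\theta\nu_{jk})^3}.$$

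### 2.1 Assumptions

**(A1)** Each $\mathcal F_j$ is separable, $k_j$ is measurable, $k_j(x,x)\le1$ and $\Sigma_{jj}\ne0$. The response is $Y=b_0+\sum_jf_j(X_j)+\sigma\xi$, with $f\in\mathcal F$ and $\sigma>0$. The noise $\xi$ is independent of $X$ and sub-Gaussian, with mean zero and variance one. The pattern $J=\{j:f_j\ne0\}$ and its complement are nonempty.

**(A2)** There is $c_0>0$ such that $\|\iota h\|^2\ge c_0\sum_j\|\iota_jh_j\|^2$ for all $h\in\mathcal F$.

This is the invertibility of the joint correlation operator. We do not need the cross-correlation operators to be compact.

**(A3)** Each $f_j$ is in the range of $\Sigma_{jj}^{1/2}$.

This is the range condition of Bach (2008). It is removed in Section 3.3.

**(A4)** There is $\alpha\in(0,1)$ such that, for all $j$, all $\theta\ge1$ and every $\epsilon>0$,
$$N_j(\theta)\le C\theta^\alpha,\qquad N_j(\theta)\le C_\epsilon\theta^\epsilon(1+D_j(\theta)).$$

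This holds whenever each decay exponent $b_j=\lim_k\log(1/\nu_{jk})/\log k$ exists in $(1,\infty]$, which includes finite rank. Indeed, $N_j(\theta)\le\theta^p\sum_k\nu_{jk}^p$ for $1/b_j<p\le1$. If $b_j<\infty$, the indices between $\theta^{1/b_j}$ and $2\theta^{1/b_j}$ give $D_j(\theta)\ge\theta^{1/b_j-o(1)}$.

Fix weights $d_j>0$. By (A2) and (A3), there is a unique $u\in\mathcal H_J=\sum_{j\in J}\mathcal H_j$ with $\iota_j^*u=d_jf_j/\|f_j\|$ for all $j\in J$. The strict consistency condition is
$$\max_{i\notin J}\ \|\iota_i^*u\|/d_i<1.\tag{1}$$
In the notation of Bach (2008), $\iota_i^*u=\Sigma_{ii}^{1/2}C_{iJ}C_{JJ}^{-1}\operatorname{Diag}(d_j/\|f_j\|)g_J$, where $f_j=\Sigma_{jj}^{1/2}g_j$ and $C$ is the correlation operator.

### 2.2 Cross-Validated Estimate

Let $\Omega(h)=\sum_jd_j\|h_j\|$. Given $n$ i.i.d. observations, $\hat f_\mu$ denotes any minimizer in $h$ of
$$\min_{b\in\mathbb R}\ \frac1{2n}\sum_{l=1}^n\Big(y_l-b-\sum_jh_j(x_{lj})\Big)^2+\frac\mu2\,\Omega(h)^2 .$$

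Fix $K\ge2$ and $a\in(1/2,1)$. The candidate parameters form a finite deterministic subset of $[n^{-a},\infty)$ that meets $[\mu,2\mu]$ for every $\mu\in[n^{-a},1]$. This grid may be arbitrarily fine, and it extends far below the critical value $n^{-1/2}$.

Split the sample into $K$ folds whose sizes differ by at most one. For each fold, compute the estimate on the other folds and its mean squared error on that fold. Let $\hat\mu$ minimize the sum of these validation losses. We refit on the whole sample and set $\hat J=\{j:(\hat f_{\hat\mu})_j\neq0\}$.

## 3. Consistency Results

### 3.1 A Spectral Quantity

Define
$$\mathcal D(\mu)=\sum_{j\in J}D_j(1/\mu)=\sum_{j\in J}\operatorname{tr}\big[\mu\Sigma_{jj}^2(\Sigma_{jj}+\mu I)^{-3}\big].$$
This is a smoothed count of the active eigenvalues of order $\mu$. Unlike the effective dimension, it gives almost no weight to much larger eigenvalues. Since $\mathcal D(\mu)/\mu$ decreases, the equations
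$$\rho_n=n\mu_n^2=1+\mathcal D(\mu_n)$$
define $\mu_n$ and $\rho_n$ uniquely. At $\mu_n$, doubling the parameter changes the squared bias and the variance by comparable amounts, up to $O(1/n)$. By (A4), $\rho_n=O(n^{\alpha/(2+\alpha)})=o(n^{1/3})$.

### 3.2 Probability of Selecting a Wrong Pattern

The following theorem, proved in Appendices E.1 and E.2, is our main result.

**Theorem 1** *Assume (A1–4) and (1), and let $0<a'<1-a$. There are $c,C>0$ such that, for all large $n$,*
$$\mathbb P(\hat J\ne J)\le Ce^{-c\rho_n}+Ce^{-n^{a'}}.$$
*If the noise is Gaussian, then also*
$$\mathbb P(\hat J\ne J)\ge\tfrac14e^{-C\rho_n}.$$

The term $e^{-n^{a'}}$ can be dropped if $a\le2/3$, or if the active eigenvalues decay faster than every power. The two bounds then match up to constants.

The sequence $\mu_n$ decreases to zero and $n\mu_n$ increases, so every small $\mu$ is within a factor two of some $\mu_n$. Also $\mathcal D(2\mu)\asymp\mathcal D(\mu)$. Hence $\rho_n\to\infty$ exactly when $\mathcal D(\mu)\to\infty$, which gives a single necessary and sufficient condition.

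**Corollary 2** *Assume (A1–4), (1) and Gaussian noise. Then $\mathbb P(\hat J=J)\to1$ if and only if $\mathcal D(\mu)\to\infty$ as $\mu\to0$.*

The criterion does not involve the number of folds, the noise level or the inactive spectra. When it holds, selection need not cost anything in the rate of prediction (see Appendix E.2).

**Proposition 3** *Assume (A1–4), (1), and $\nu_{jk}\asymp k^{-b}$ for $j\in J$, with $b>1$. Then $\rho_n\asymp n^{1/(2b+1)}$ and*
$$\|\iota(\hat f_{\hat\mu}-f)\|^2=O_p(\rho_n/n)=O_p(n^{-2b/(2b+1)}).$$

This is the minimax rate associated with the range condition (Caponnetto and De Vito, 2007). Appendix E.2 also shows that, for Gaussian noise, any procedure attaining this rate uniformly near $f$ selects a wrong pattern with probability at least $\frac14e^{-C\rho_n}$. No such procedure can therefore improve on the order of the exponent in Theorem 1.

### 3.3 Removing the Range Condition

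Rougher components call for less smoothing, so the conflict must eventually return. The next theorem, proved in Appendix E.3, locates the transition. Let $e_{jk}$ be the eigenvectors of $\Sigma_{jj}$.

**Theorem 4** *Assume (A1–2), and $\nu_{jk}\asymp k^{-b}$ for all $j$, with $b>1$. Let $r\in(1/2,1)$ and $a>b/(2rb+1)$. For $j\in J$, assume that $f_j$ is orthogonal to the null space of $\Sigma_{jj}$ and that*
$$\sum_{k:\,\nu_{jk}\le\mu}\langle f_j,e_{jk}\rangle^2\asymp\mu^{2r-1}\qquad(\mu\to0).$$
*For $i\notin J$, assume that $\Sigma_{iJ}=Q_i\Sigma_{JJ}$ with $Q_i$ bounded and $\|Q_i(d_jf_j/\|f_j\|)_{j\in J}\|<d_i$. Then:*

- *if $r>1-\frac1{2b}$, then $\mathbb P(\hat J=J)\to1$;*
- *if $r=1-\frac1{2b}$, then $\limsup\mathbb P(\hat J=J)<1$;*
- *if $r<1-\frac1{2b}$, then $\mathbb P(\hat J=J)\to0$.*

The inequality on $Q_i$ reduces to (1) under the range condition. It holds with $Q_i=0$ when $X_i$ is independent of $X_J$.

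### 3.4 Growing Number of Kernels

Now let $m=m_n$ grow, with the active groups and the noise fixed. Fix an integer $\bar m\ge|J|$. *Capped* cross-validation considers only the candidates for which every training estimate has at most $\bar m$ nonzero components.

**Theorem 5** *Suppose that every subfamily made of $J$ and between one and $\bar m$ other groups satisfies (A1–4) and (1), with the same constants and the same margin in (1). Suppose that the weights are bounded above and away from zero. If $\log m_n=o(\min\{\rho_n,n^{a'}\})$ for some $a'\in(0,1-a)$, then capped cross-validation satisfies $\mathbb P(\hat J=J)\to1$.*

The proof is in Appendix E.4. For $\nu_{jk}\asymp k^{-b}$ and $a\le2/3$, it allows $m_n=\exp(o(n^{1/(2b+1)}))$ kernels.

## 4. Adaptive Multiple Kernel Learning

Following Zou (2006) and Bach (2008), let $\hat f^{LS}$ be the ridge estimate on the whole sample with parameter $n^{-1/3}$. Use the weights $d_j=\|\hat f_j^{LS}\|^{-\gamma}$, removing any group whose weight is infinite. Both the correlation condition and the spectral condition can then be relaxed (see Appendix E.5).

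**Theorem 6** *Assume (A1–4) and $\gamma>0$. Suppose that some $j\in J$ has infinitely many positive eigenvalues, with $\log\nu_{j,k+1}/\log\nu_{jk}\to1$. Then cross-validated adaptive MKL satisfies $\mathbb P(\hat J=J)\to1$, whether or not (1) holds.*

## 5. Examples

For finite dimensional groups, $\mathcal D(\mu)\to0$.

Consider next a Gaussian kernel on a standard Gaussian vector in $\mathbb R^p$. The uncentered eigenvalues are proportional to $B^k$ for some $B<1$, with multiplicity $\binom{k+p-1}{p-1}$ (Zhu et al., 1998). Centering is a rank-one perturbation, so by interlacing it changes $\mathcal D$ by $O(1)$. Thus $1+\mathcal D(\mu)\asymp(\log 1/\mu)^{p-1}$.

Finally, for a Sobolev kernel of order $q>p/2$ and a uniform variable on the $p$-dimensional torus, $\nu_{jk}\asymp k^{-2q/p}$.

Under the assumptions of Corollary 2, we obtain the following.

| Active kernels | Order of $\rho_n$ | Cross-validation |
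|---|---|---|
| Finite rank (Lasso, group Lasso) | $1$ | inconsistent |
| Gaussian, $p=1$ | $1$ | inconsistent |
| Gaussian, $p\ge2$ | $(\log n)^{p-1}$ | consistent |
| Sobolev of order $q$ | $n^{p/(4q+p)}$ | consistent |

The second row is the family of kernels and inputs simulated by Bach (2008). There, adaptive weights restore consistency by Theorem 6. In the last row, Theorem 4 covers components of exact smoothness $2qr\in(q,2q)$. Cross-validation is then consistent exactly when this smoothness exceeds $2q-p/2$.

## 6. Conclusion

We have characterized when tuning MKL for prediction also selects the right kernels, and determined the order of the error exponent. The behavior of the Lasso corresponds to sparse spectra. With dense spectra and smooth enough components, ordinary cross-validation is model consistent.

Our analysis assumes a well-specified model with constant noise variance, a fixed number of folds, and candidates above $n^{-a}$. Misspecification, leave-one-out cross-validation and the removal of the cap in Theorem 5 remain open.

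## Appendix A. Population Operators

Constants $c,C$ may change from line to line, and $n$ is large. Put $\tau=n^{-a}$ and $H=\Sigma+\tau I$. Kernel weights $\theta$ range over $\mathcal T=[0,C_1/\tau]^m$, where $C_1\ge\max(1,\max_jd_j^{-2})$. With $\Theta=\operatorname{Diag}(\theta_jI)$, define
$$R_\theta=(I+\Theta\Sigma)^{-1}\Theta,\qquad S_\theta=\iota R_\theta\iota^*=I-(I+\iota\Theta\iota^*)^{-1},$$
$$V(\theta)=\operatorname{tr}S_\theta^2,\qquad N(\theta)=1+\sum_jN_j(\theta_j).$$
For positive weights, $R_\theta=(\Sigma+\Theta^{-1})^{-1}$. Hence $R_\theta$ is nondecreasing in $\theta$, $R_{2\theta}\preccurlyeq2R_\theta$, and $\|H^{1/2}R_\theta H^{1/2}\|\le C$ on $\mathcal T$. For scalars $\theta\ge0$ and $x\ge1$,
$$\theta V_j'(\theta)=2D_j(\theta),\qquad x^{-1}D_j(\theta)\le D_j(x\theta)\le x^2D_j(\theta),\qquad V_j(x\theta)\le x^2V_j(\theta),\tag{2}$$
and $D_j(\theta)\le V_j(\theta)\le\theta$. The *entropy* of a set of operators is the logarithm of its covering number at radius $\epsilon\in(0,1]$ in Hilbert–Schmidt norm.

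**Lemma 7**

(a) *$\sum_jV_j(\theta_j/C)\le V(\theta)\le\sum_jV_j(C\theta_j)$, and $\operatorname{tr}S_\theta\le CN(\theta)$.*

(b) *$\|S_\theta-S_{\theta'}\|_{\rm HS}^2\le C\sum_j|V_j(\theta_j)-V_j(\theta'_j)|$.*

(c) *The entropy of $\{S_\theta\iota:\theta\ge0\}$ is at most $C\log^2(2/\epsilon)$.*

**Proof** By (A2), the sum map $U:\bigoplus_j\mathcal H_j\to\sum_j\mathcal H_j$ is an isomorphism. Put $\Lambda_\theta=\bigoplus_j\theta_j\iota_j\iota_j^*$ and $\Gamma=(U^*U)^{-1}$. The eigenvalues of $\iota\Theta\iota^*=U\Lambda_\theta U^*$ are within constant factors of those of $\Lambda_\theta$, which gives (a).

On $\sum_j\mathcal H_j$ we have $I-S_\theta=(U^*)^{-1}(\Gamma+\Lambda_\theta)^{-1}U^{-1}$. The operators
$$A_\theta=(I+\Lambda_\theta)(\Gamma+\Lambda_\theta)^{-1}=I+(I-\Gamma)(\Gamma+\Lambda_\theta)^{-1}$$
are uniformly bounded. The resolvent identity gives
$$(\Gamma+\Lambda_{\theta'})^{-1}-(\Gamma+\Lambda_\theta)^{-1}=A_{\theta'}^*\big[(I+\Lambda_{\theta'})^{-1}-(I+\Lambda_\theta)^{-1}\big]A_\theta .$$
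The bracket is diagonal. Applying $(x-y)^2\le|x^2-y^2|$ to the shrinkage factors in each block gives (b). This last step is standard for ordered smoothers (Kneip, 1994).

For (c), put $E=I-\Gamma/\|\Gamma\|$ and $M_\theta=(I+\Lambda_\theta/\|\Gamma\|)^{-1}$. Then $\|E\|\le1-c$ and
$$(\Gamma+\Lambda_\theta)^{-1}=\|\Gamma\|^{-1}\sum_{k\ge0}(M_\theta E)^kM_\theta .$$
For a fixed operator $w$ with blocks $w_j$ and $\|w\|_{\rm HS}\le C$,
$$\|(M_\theta-M_{\theta'})w\|_{\rm HS}^2\le\sum_j|\varphi_j(\theta_j)-\varphi_j(\theta'_j)|,$$
where $\varphi_j(\theta_j)=\operatorname{tr}(w_j^*M_\theta w_j)$ is bounded. Thus $\{M_\theta w\}$ has entropy at most $C\log(2/\epsilon)$. Apply the series to $U^{-1}\iota$ and truncate it after $C\log(2/\epsilon)$ terms. After each multiplication by $M_\theta$, round to a net of radius $c\epsilon^2$. The total error is at most $\epsilon$, and the entropies add up to (c). ∎

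Given a deterministic reference parameter $\mu_0\in[n^{-1/2},n^{-1/4}]$, let $\theta_j^0=1/\mu_0$ for $j\in J$ and $\theta_j^0=0$ otherwise. Define
$$G(\theta)=2+\mathcal D(\mu_0)+\sum_j|V_j(\theta_j)-V_j(\theta_j^0)|.$$

**Lemma 8**

(a) *On $\mathcal T$, $|V(\theta)-V(\theta^0)|\le CG(\theta)$ and $N(\theta)\le n^{o(1)}G(\theta)$.*

(b) *For each $C'\geq1$ there are $L,c>0$ such that $\theta'\le C'\theta^0$ and $\theta\ge L\theta^0$ imply $V(\theta)-V(\theta')\ge c(G(\theta)-2)$.*

**Proof** Consider the increment of $V_j$ over an interval. By (2), moving an endpoint by a bounded factor changes this increment by at most a constant times the value of $D_j$ at that endpoint. If the endpoints have ratio at least two, that value is itself at most a constant times the increment.

In particular $D_j(\theta_j)\le CG(\theta)$, so (a) follows from Lemma 7(a) and (A4). For (b), Lemma 7(a) gives the lower bound $\sum_j[V_j(\theta_j/C)-V_j(CC'\theta^0_j)]$. Take $L=2C^2C'$. Use the two observations above for $j\in J$, and the last inequality of (2) for $j\notin J$. ∎

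## Appendix B. Empirical Operators

Since $\rho_n=o(n^{1/3})$, we may assume $a'\le1/3$. For $1\le t\le n^{a'}$, a statement holds *at level $t$* if its probability is at least $1-Ce^{-t}$.

Consider a training set of size $n_1$, possibly the whole sample, and its validation fold of size $n_2$, if there is one. Let $\bar h$ be the training mean of $h(x)=\sum_jh_j(x_j)$, and put
$$Zh=n_1^{-1/2}(h(x_l)-\bar h)_{l\ \rm training},\qquad \tilde Zh=n_2^{-1/2}(h(x_l)-\bar h)_{l\ \rm validation}.$$
Let $\hat\Sigma=Z^*Z$, $\tilde\Sigma=\tilde Z^*\tilde Z$ and $\hat R_\theta=(I+\Theta\hat\Sigma)^{-1}\Theta$. From now on, $\xi$ and $\tilde\xi$ are the training and validation noise vectors, and $z=\sigma n_1^{-1/2}Z^*\xi$.

**Lemma 9** *There is $\delta=n^{-c}$ such that, with probability at least $1-e^{-n^{a'}}$, each $\Sigma'\in\{\hat\Sigma,\tilde\Sigma\}$ satisfies*
$$\|H^{-1/2}(\Sigma'-\Sigma)H^{-1/2}\|\le\delta,\qquad\|H^{-1/2}(\Sigma'-\Sigma)\|_{\rm HS}\le\delta,\qquad\|\Sigma'-\Sigma\|\le n^{-1/4},$$
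*and $\operatorname{tr}(R_\theta\Sigma')\le CN(\theta)$ for all $\theta\in\mathcal T$.*

**Proof** We use two bounds for the mean of $n$ i.i.d. centered terms of norm at most $M$.

- In a Hilbert space, its norm exceeds $x$ with probability at most $2e^{-nx^2/(2M^2)}$ (Pinelis, 1994).
- For self-adjoint Hilbert–Schmidt operators with second moment at most $B$, its operator norm exceeds $x$ with probability at most $C\frac{\operatorname{tr}B}{\|B\|}e^{-cnx^2/(\|B\|+Mx)}$ (Minsker, 2017).

Let $\Phi$ be the feature vector, centered at its population mean. Choose $\delta=n^{-c}$ with $2c<1-a-a'$. Apply the second bound to the centered version of $(H^{-1/2}\Phi)^{\otimes2}$, with $M=C/\tau$ and $B=(C/\tau)H^{-1}\Sigma$. Apply the first to the centered versions of $H^{-1/2}\Phi\otimes\Phi$ and $\Phi\otimes\Phi$. The first bound, applied to $H^{-1/2}\Phi$ and $\Phi$, also controls the rank-two correction due to empirical centering. This proves the display.

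For the trace, round each $\theta_j\vee1$ up to a power of two, which leaves $O(\log^mn)$ values. The variable $\langle\Phi,R_\theta\Phi\rangle$ lies in $[0,C/\tau]$ and has mean $\operatorname{tr}S_\theta$. By Bernstein's inequality, its average exceeds $2\operatorname{tr}S_\theta+1$ with probability at most $e^{-cn\tau}$. ∎

We henceforth condition on inputs in this event. It implies
$$(1-C\delta)R_\theta\preccurlyeq\hat R_\theta\preccurlyeq(1+C\delta)R_\theta\qquad(\theta\in\mathcal T).\tag{3}$$
Differentiation also shows that $\theta\mapsto\hat R_\theta$ is $n^C$-Lipschitz on $\mathcal T$.

**Lemma 10** *Let $\omega$ be the vector of all noise variables. Consider a set of matrices $M$ with $\|M\|\le C$, $\|M\|_{\rm HS}\le v$ and entropy at most $C\log^2(G/\epsilon)$, where $G\ge2$. Put $\ell=t+\log^2G$. At level $t$,*
$$\sup_M|\omega^\top M\omega-\operatorname{tr}M|\le C(v\sqrt\ell+\ell).$$

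**Proof** The Hanson–Wright inequality bounds the deviation of one matrix by $C(\|M\|_{\rm HS}\sqrt x+\|M\|x)$, except with probability $2e^{-x}$ (Rudelson and Vershynin, 2013). Take nets of radii $2^{-k}$, $k\ge0$. Use $x=C\ell$ on the first net and $x=C(\ell+k^2)$ on the links between successive nets. The links contribute at most $C\sum_k2^{-k}(\ell+k^2)\le C\ell$. ∎

Put $W_\theta=\tilde Z\hat R_\theta Z^*$ and $W'_\theta=\tilde Z\hat R_\theta\iota^*$. Both have bounded operator norm.

**Lemma 11**

(a) *For $W^\circ\in\{W,W'\}$, $\ |\langle W^\circ_\theta,W^\circ_{\theta'}\rangle_{\rm HS}-\operatorname{tr}S_\theta S_{\theta'}|\le C\delta N(\theta\vee\theta')$.*

(b) *The entropy of $\{(W_\theta,W'_\theta):\theta\in\mathcal T,\ G(\theta)\le G\}$ is at most $C\log(G/\epsilon)$.*

(c) *At level $t$, $\ \sup_{\theta\in\mathcal T}\|(I-\hat\Sigma\hat R_\theta)z\|\le C\sqrt{t/n}$.*

**Proof** (a) The inner product is $\operatorname{tr}(\tilde\Sigma\hat R_\theta\Sigma'\hat R_{\theta'})$, with $\Sigma'=\hat\Sigma$ or $\Sigma$. Let $\bar R=R_{\theta\vee\theta'}$. By monotonicity and (3), each resolvent has the form $\bar R^{1/2}Q\bar R^{1/2}$, where $Q$ is bounded and changes by $O(\delta)$ when the hat is removed. Each operator $\bar R^{1/2}\Sigma'\bar R^{1/2}$, and likewise for $\tilde\Sigma$, is bounded, is within $O(\delta)$ of its population version, and has trace at most $CN(\theta\vee\theta')$. Replace the four factors one at a time. Each difference contains one factor of norm $O(\delta)$ and another that is controlled in trace norm.

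(b) Part (a) and Lemmas 7(b) and 8(a) give, on this set,
$$\|W^\circ_\theta-W^\circ_{\theta'}\|_{\rm HS}^2\le C\sum_j|V_j(\theta_j)-V_j(\theta'_j)|+\sqrt\delta\,G.\tag{4}$$
If $G/\epsilon\le\delta^{-1/8}$, the last term is $o(\epsilon^2)$. Discretizing the values of the $V_j$ then gives a net of size $(CG/\epsilon^2)^m$. Otherwise $\log n\le C\log(G/\epsilon)$, and the Lipschitz bound gives a net of size $(n^C/\epsilon)^m$.

(c) The operators $M_\theta=\hat\Sigma\hat R_\theta Z^*$ have bounded Hilbert–Schmidt norm, since $0\preccurlyeq Z\hat R_\theta Z^*\preccurlyeq I$. Their inner products are traces of
$$(\hat\Sigma H^{-1/2})(H^{1/2}\hat R_\theta H^{1/2})(H^{-1/2}\hat\Sigma H^{-1/2})(H^{1/2}\hat R_{\theta'}H^{1/2})(H^{-1/2}\hat\Sigma).$$
The outer factors are bounded and $\delta$-close to their population versions in Hilbert–Schmidt norm. The inner ones are bounded and $O(\delta)$-close in operator norm. Hence
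$$\|M_\theta-M_{\theta'}\|_{\rm HS}^2=\|(S_\theta-S_{\theta'})\iota\|_{\rm HS}^2+O(\delta).$$
Lemma 7(c) and the dichotomy used in (b) give entropy at most $C\log^2(2/\epsilon)$. Apply Lemma 10 to the matrices $(Z^*-M_\theta)^*(Z^*-M_\theta)$. ∎

## Appendix C. The Regularization Path

The lower bound uses a perturbed model. Fix $i\notin J$ and $g\in\mathcal F_i$ with $\iota_ig\ne0$. We allow the data to be generated from $f^s=f+sg$, with $0\le s\le n^{-1/3}$.

For a nonzero solution $\hat f$, put
$$q=z+\hat\Sigma(f^s-\hat f),\qquad\lambda=\mu\Omega(\hat f),\qquad\theta_j=\|\hat f_j\|/(\lambda d_j).$$
The optimality conditions (Bach, 2008, Section 3.3) are $\|q_j\|\le\lambda d_j$ and $\hat f_j=\theta_jq_j$. Thus $\sum_jd_j^2\theta_j=1/\mu$, so $\theta\in\mathcal T$. With $\Delta_\theta=I-\hat R_\theta\hat\Sigma=(I+\Theta\hat\Sigma)^{-1}$,
$$\hat f-f^s=\hat R_\theta z-\Delta_\theta f^s,\qquad q=\hat\Sigma\Delta_\theta f^s+(I-\hat\Sigma\hat R_\theta)z.\tag{5}$$
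All solutions have the same fitted values, and hence the same $q$ and $\lambda$.

Set $r=1$ under (A3). In that case, and by a dyadic summation in the setting of Theorem 4,
$$\|(\Sigma_{jj}+\mu I)^{-1/2}f_j\|\le C\mu^{r-1}\qquad(\mu\le1).\tag{6}$$
By (A2), the same bound holds with $\Sigma$ in place of $\Sigma_{jj}$.

**Lemma 12** *At level $t$, for all $\mu\in[\tau,n^{-1/10}]$, every solution satisfies, with $h=\hat f-f$,*
$$\|\iota h\|^2+\mu\|h\|^2+\mu(\Omega(\hat f)-\Omega(f))^2\le C\Big(\mu^{2r}+s^2+\frac{\sum_jN_j(1/\mu)+t+\log n}n\Big).$$
*The same holds for the problem restricted to $J$, with the sum taken over $J$.*

**Proof** We use a Bregman distance, as in Burger and Osher (2004). Let $z'=z+s\hat\Sigma g$ and $e=\|(\Sigma+\mu I)^{-1/2}z'\|$. Lemma 9, the Hanson–Wright inequality and a union bound over dyadic $\mu$ show that $e^2$ is bounded by the right-hand side.

Write $w=\Omega(f)$ and $\hat w=\Omega(\hat f)$. Let $p_j=d_jf_j/\|f_j\|$ on $J$ and $p_j=0$ elsewhere. Put $E=\hat w-\langle p,\hat f\rangle\in[0,2\hat w]$ and $x^2=\langle h,(\Sigma+\mu I)h\rangle$. Optimality gives $\langle z'-\hat\Sigma h,h\rangle\ge\mu\hat w(\hat w-w)$. By (6),
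$$\|Zh\|^2+\mu(\hat w-w)^2+\mu wE\le\langle z'-\mu wp,h\rangle\le C(e+\mu^r)x .$$
Splitting each active $\hat f_j$ along $f_j$ and its orthogonal complement gives
$$\|h\|^2\le C\Big(\sum_{j\in J}\langle f_j,h_j\rangle^2+E\hat w\Big)\le C\big(\mu^{2r-2}x^2+E+(\hat w-w)^2\big).$$
Lemma 9 gives $x^2\le2\|Zh\|^2+2\mu\|h\|^2$. Thus $x^2\le C\mu^{2r-1}x^2+C(e+\mu^r)x$. Since $r>1/2$, we get $x\le C(e+\mu^r)$, and the result follows. ∎

Assume (A3), and take any $\kappa\in(0,1/6)$ with $(\frac12+\kappa)(1+\alpha)<1$. Uniformly over $\mu\in[\tau,n^{-1/10}]$, the lemma gives $\|\iota h\|=o(1)$. By (A2), $\|\hat f_j\|\ge c$ for $j\in J$. We also obtain, for $j\in J$,
$$\mu\ge n^{-1/2-\kappa}\ \Longrightarrow\ \|h\|=o(1),\quad\lambda\asymp\mu,\quad\theta_j\asymp1/\mu .\tag{7}$$
With $N_j(1/\mu)\le C\mu^{-\alpha}$, the bound that the lemma gives on $\lambda$ increases with $\mu$. Hence, throughout $[\tau,n^{-1/10}]$,
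$$\lambda\le C\max(\mu,n^{-1/2-\kappa}),\qquad\theta_j\ge c/\lambda\quad(j\in J).\tag{8}$$

By (A2) and (A3), there are $u_j\in L^2(P_X)$ with $\iota^*u_j=f_j$, where $f_j$ is viewed as an element of $\mathcal F$. Therefore
$$\Delta_\theta f=\sum_{j\in J}\theta_j^{-1}\hat R_\theta f_j=\sum_{j\in J}\theta_j^{-1}\hat R_\theta\iota^*u_j.\tag{9}$$

The next lemma is a uniform, quantitative version of the sufficiency theorem of Bach (2008). It uses the same restricted problem.

**Lemma 13** *Assume (A3), (1) and $s=0$. There is $C_0\ge1$ such that, at level $t$, for all $\mu\in[C_0\sqrt{t/n},n^{-1/10}]$, every solution has pattern $J$ and $\|q_l\|\le(1-c)\lambda d_l$ for all $l\notin J$.*

**Proof** Solve the problem restricted to $J$. Equations (5), (7) and (9) apply, with $\theta_l=0$ outside $J$. By Lemma 9 and (3), $\hat\Sigma\hat R_\theta\iota^*=\iota^*S_\theta+O(\delta)$.

Let $P_J$ be the orthogonal projection on $\mathcal H_J$. We have $S_{x1_J}\preccurlyeq S_\theta\preccurlyeq P_J$ for $x=\min_{j\in J}\theta_j$, so $S_\theta\to P_J$ strongly as $x\to\infty$. Also $1/\theta_j=\lambda d_j/\|\hat f_j\|$ and $P_J\sum_{j\in J}d_ju_j/\|f_j\|=u$. With Lemma 11(c), uniformly for $\mu\in[n^{-1/2-\kappa},n^{-1/10}]$,
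$$q=\lambda(\iota^*u+o(1))+O(\sqrt{t/n}).\tag{10}$$
For large $C_0$, condition (1) gives the strict inequalities. The restricted solution is then optimal for the full problem. Since $q$ and $\lambda$ are common to all solutions, they all vanish outside $J$. By (7), none vanishes on a component of $J$. ∎

**Lemma 14** *If $\theta\in\mathcal T$ and $\theta_j\ge1$ on $J$, then*
$$\|H^{1/2}\Delta_\theta f\|\le C\max_{j\in J}\theta_j^{-r},\qquad\|H^{1/2}\Delta_\theta g\|\le C.$$
*If also $\theta_j\asymp1/\mu$ on $J$, with $\mu\in[\tau,n^{-1/10}]$ and $s\le C\mu$, then $\|\tilde Z\Delta_\theta f^s\|\ge c\mu^r$.*

**Proof** We have $\hat R_\theta H\hat R_\theta\preccurlyeq CR_\theta$. By (A2), $\langle f_j,R_\theta f_j\rangle\le C\langle f_j,(\Sigma_{jj}+\theta_j^{-1}I)^{-1}f_j\rangle$. The first bound follows from (6) and the first equality in (9), which does not need (A3). The second follows from the boundedness of $H^{1/2}\hat R_\theta H^{1/2}$ and Lemma 9.

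Let $v=\Delta_\theta f^s$, so that $f^s=v+\Theta\hat\Sigma v$. For $j\in J$ and $\varphi$ in the range of $\Sigma_{jj}^{1/2}$,
$$\frac{\langle\varphi,f_j\rangle}{\theta_j}=\langle Z\varphi,Zv\rangle+\frac{\langle\varphi,v_j\rangle}{\theta_j}\le C\big(\|H^{1/2}\varphi\|+\mu\|\Sigma_{jj}^{-1/2}\varphi\|\big)\big(\|\tilde Zv\|+\sqrt\delta\,\mu^r\big).$$
Here Lemma 9 was used to compare $\|Zv\|$ and $\|\iota v\|$ with $\|\tilde Zv\|$.

If $r=1$, take $\varphi=f_j$. Otherwise, take the projection of $f_j$ on the eigenvectors with eigenvalues in $(\epsilon\mu,\mu]$, for a small fixed $\epsilon$. Then $\|\varphi\|^2\ge c\mu^{2r-1}$, and the first parenthesis is at most $C\sqrt\mu\|\varphi\|$. Both choices give the lower bound. ∎

## Appendix D. The Validation Loss

Large parameters are excluded by a crude argument.

**Lemma 15** *At level $t$, the validation loss at every $\mu\ge n^{-1/10}$ exceeds that of any estimate $\hat f$ with $\|\hat f\|\le C$ and $\|\iota(\hat f-f)\|^2\le n^{-1/4}$.*

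**Proof** At level $t$, $\|z+s\hat\Sigma g\|\le n^{-1/4}$, and the same holds for its validation analogue. For such $\mu$, comparing the training objective with its value at $f$ gives $\Omega(\hat f_\mu)\le C$. On bounded sets, Lemma 9 shows that the validation loss equals a common term plus $\|\iota(\hat f-f)\|^2+O(n^{-1/4})$.

Optimality gives $\mu\Omega(\hat f_\mu)\le C(\|\iota(\hat f_\mu-f)\|+n^{-1/4})$. Moreover, either $\Omega(\hat f_\mu)\ge c$ or $\|\iota(\hat f_\mu-f)\|\ge\|\iota f\|/2$. In both cases $\|\iota(\hat f_\mu-f)\|^2\ge cn^{-1/5}$, which dominates $n^{-1/4}$. ∎

Under (A3), Lemma 12 shows that the estimate at any $\mu_0\in[n^{-1/2},n^{-1/4}]$ can serve as the comparison in Lemma 15.

Let $\beta_\theta=\sigma^{-1}\sqrt{n_1}\,\tilde Z\Delta_\theta f^s$ and $\zeta=\sqrt{n_1/n_2}\,(\tilde\xi-\bar\xi1)$, where $\bar\xi$ is the mean training noise. Multiply the validation loss by $n_1/\sigma^2$. By (5), up to a term independent of $\theta$, the result is
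$$\mathcal L(\theta)=\|W_\theta\xi\|^2-2\langle\zeta,W_\theta\xi\rangle+\|\beta_\theta\|^2+2\langle\beta_\theta,\zeta-W_\theta\xi\rangle.\tag{11}$$

The error in the next expansion depends on the *change* in variance $G(\theta)$. It involves neither the total variance nor a factor $\log n$.

**Proposition 16** *Assume (A1–4). Put $B_\theta=\sqrt n(s+\max_{j\in J}\theta_j^{-1})$ and $\ell_\theta=t+\log^2G(\theta)$. There is a random variable $\mathcal N$ such that, at level $t$, for all $\theta\in\mathcal T$ that are positive on $J$,*
$$\big|\mathcal L(\theta)-\mathcal N-V(\theta)+V(\theta^0)-\|\beta_\theta\|^2\big|\le C\Big[\big(\sqrt{G(\theta)}+B_\theta\big)\sqrt{\ell_\theta}+\ell_\theta+\sqrt\delta\,G(\theta)\Big].$$
*Moreover, $\|\beta_\theta\|\le CB_\theta$.*

**Proof** Let $\mathcal N$ be the sum of the first two terms of (11) at $\theta^0$. Consider first the set where $G(\theta)\le G$.

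The first two terms of (11), minus $\mathcal N$, form a quadratic form in the noise. Its matrix has bounded operator norm and is Lipschitz in $W_\theta$. By (4), its Hilbert–Schmidt norm is at most $C\sqrt G$. Since $W_\theta1=0$, we have $\mathbb E\langle\zeta,W_\theta\xi\rangle=0$. By Lemmas 11(a) and 8(a), the mean of the form is $V(\theta)-V(\theta^0)+O(\sqrt\delta G)$. Lemmas 10 and 11(b) bound its fluctuation.

By (9),
$$\beta_\theta=\frac{\sqrt{n_1}}\sigma\Big[\sum_{j\in J}\theta_j^{-1}W'_\theta u_j+s(\tilde Zg-W_\theta Zg)\Big].$$
Each of the $|J|+1$ vectors $v_\theta$ in this combination is bounded and Lipschitz in $(W_\theta,W'_\theta)$. This gives $\|\beta_\theta\|\le CB_\theta$. Also, $\langle v_\theta,\zeta-W_\theta\xi\rangle^2$ is a rank-one quadratic form of bounded trace, so Lemma 10 bounds it by $C(t+\log^2G)$.

Finally, take a union bound over $G=2^k$, with $t+k$ in place of $t$. Lemma 10 holds conditionally on the inputs for every $t\ge1$, so this is allowed. ∎

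**Corollary 17** *Assume (A1–4) and $s=0$. There is $L\ge1$ such that the following holds at level $t$. Suppose that the training estimate at $\mu_0$ has pattern $J$, and let $\theta'$ be its weights. For every $\mu\in[\tau,\mu_0/L]$, the weights $\theta$ at $\mu$ satisfy*
$$\mathcal L(\theta)-\mathcal L(\theta')\ge c\,G(\theta)-C(n\mu_0^2+t).$$

**Proof** By (7), $\theta'\asymp\theta^0$, so $G(\theta')\le CG(\theta)$. By (8), Lemma 8(b) applies for large $L$, and $B_\theta^2+B_{\theta'}^2\le Cn\mu_0^2$. Apply Proposition 16 twice. Absorb the errors with $2xy\le\epsilon x^2+y^2/\epsilon$ and $\log^2G\le\epsilon G+C_\epsilon$. ∎

## Appendix E. Proofs of the Consistency Results

The preceding results are applied simultaneously to the $K$ training sets and, where relevant, to the whole sample.

### E.1 Upper Bound in Theorem 1

Choose a candidate $\mu_0\in[\epsilon\mu_n,2\epsilon\mu_n]$, where $\epsilon<1/2$ is a small constant. Since $\mathcal D(\mu)/\mu$ decreases,
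$$G(\theta)\ge2+\mathcal D(\mu_0)\ge\epsilon\rho_n,\qquad n\mu_0^2\le4\epsilon^2\rho_n .$$
Let $t=\min(\epsilon'\rho_n,n^{a'})$, with $\epsilon'=\epsilon^2/(C_0L)^2$. If $t<1$, the bound is trivial. Otherwise $\mu_0/L\ge C_0\sqrt{t/n}\ge n^{-1/2}$, and the following hold at level $t$.

- By Lemma 13, all estimates with $\mu\in[\mu_0/L,n^{-1/10}]$ have pattern $J$.
- By Corollary 17, for small $\epsilon$, every smaller candidate has a larger loss than $\mu_0$ in every fold.
- By Lemma 15, so does every larger candidate.

Hence $\hat\mu$ lies in this interval, and $\hat J=J$. ∎

### E.2 Lower Bound in Theorem 1, and Proposition 3

We show that cross-validation detects a perturbation of order $\mu_n$, and then change measure, following the idea of Yang (2005).

Fix a constant $t$ such that all the events above hold together with probability at least $1/2$. Choose a candidate $\mu_0\asymp\mu_n$ with $\mu_0\ge\max(\mu_n,C_0\sqrt{t/n})$. Put $\rho=n\mu_0^2\asymp\rho_n$, so that $\mathcal D(\mu_0)\le C\rho$. Take $s=A\mu_0$, where $A$ is a large constant. Below, $c$ and $C$ do not depend on $A$, provided $n\ge n_0(A)$.

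*Step 1: pattern $J$ requires a large parameter.* Take the inner product of the second identity in (5) with $g$. By (8) and Lemmas 11(c) and 14, every solution with $\mu\in[\tau,n^{-1/10}]$ satisfies
$$s\,\langle g,\hat\Sigma\Delta_\theta g\rangle\le C(\mu+n^{-1/2}).\tag{12}$$
If its pattern is $J$, then $S_\theta\preccurlyeq P_J$, and (A2) gives
$$\langle g,\hat\Sigma\Delta_\theta g\rangle=\langle\iota g,(I-S_\theta)\iota g\rangle+O(\delta)\ge c.$$
For large $A$, this forces $\mu\ge c_1A\mu_0$, for a constant $c_1>0$.

*Step 2: the inactive weights.* Let $\mu\in[\mu_0,n^{-1/10}]$. Let $(\bar f,\bar q)$ be a solution for the same inputs and noise with $s=0$. Since $q-\bar q=-\hat\Sigma(\hat f-\bar f-sg)$,
$$\langle q-\bar q,\hat f-\bar f\rangle\le s\langle q-\bar q,g\rangle\le Cs\mu .$$
The optimality conditions and the margin in Lemma 13 bound the left-hand side below by
$$\mu(\Omega(\hat f)-\Omega(\bar f))^2+c\mu\sum_{l\notin J}\|\hat f_l\|.$$
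Therefore $\theta_l\le Cs/\mu$ for $l\notin J$.

*Step 3: comparison of losses.* At $\mu_0$, Step 2 and (7) give $G(\theta)\le CA\rho$ and $B_\theta\le CA\sqrt\rho$. Since $Z\Delta_\theta=(I-Z\hat R_\theta Z^*)Z$, inequality (12) gives
$$\|Z\Delta_\theta g\|^2\le\langle g,\hat\Sigma\Delta_\theta g\rangle\le C/A.$$
By Lemmas 9 and 14, $\|\beta_\theta\|^2\le CA\rho$. Proposition 16 and Lemma 8(a) then yield
$$\mathcal L(\theta)-\mathcal N\le C\rho A\log A .$$

Now let $\mu=x\mu_0\le n^{-1/10}$, with $x\ge c_1A$. Step 2, (2) and (7) give $G(\theta)\le Cx\rho$ and $B_\theta\le Cx\sqrt\rho$. Lemma 14 gives $\|\beta_\theta\|^2\ge cx^2\rho$. Thus
$$\mathcal L(\theta)-\mathcal N\ge c\rho x^2-C\rho x\log x .$$
For large $A$, this exceeds the value at $\mu_0$ in every fold. Together with Lemma 15, it shows that $\hat\mu<c_1A\mu_0$. By Step 1, $\mathbb P_s(\hat J\ne J)\ge1/2$, where $\mathbb P_s$ is the law of the perturbed sample.

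*Step 4: change of measure.* For Gaussian noise,
$$\mathrm{KL}(\mathbb P_s\,\|\,\mathbb P_0)=ns^2\,\mathbb Eg(X_i)^2/(2\sigma^2)\le CA^2\rho_n.$$
Every event $\mathcal E$ satisfies $\mathrm{KL}(\mathbb P_s\|\mathbb P_0)\ge\mathbb P_s(\mathcal E)\log(1/\mathbb P_0(\mathcal E))-\log2$. Hence $\mathbb P_0(\hat J\ne J)\ge\frac14e^{-CA^2\rho_n}$. ∎

*Proof of Proposition 3.* Here $\mathcal D(\mu)\asymp\mu^{-1/b}$, which gives the order of $\rho_n$. Repeating Step 3 with $s=0$ and any fixed $t$ shows that $\hat\mu=O_p(\mu_n)$. By Appendix E.1, with probability tending to one, $\hat\mu\ge c\mu_n$ and $\hat J=J$. Lemma 12 for the restricted problem gives the rate. ∎

For the remark after Proposition 3, note that any function with pattern $J$ is at $L^2$ distance at least $cs$ from $f^s$, by (A2). A procedure whose error is $O_p(\mu_n)$ uniformly in $s\in[0,1]$ therefore has $\mathbb P_s(\hat J\neq J)\ge1/2$ at $s=A\mu_n$, for large $A$. Step 4 then applies.

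### E.3 Proof of Theorem 4

Take $s=0$ and $t=\log n$, and put $\mu_*=n^{-b/(2rb+1)}$. Apply the Hanson–Wright and sub-Gaussian tail bounds to (11) on a net of $\mathcal T$ of polynomial size. With Lemma 11(a), with probability tending to one and uniformly in $\theta$,
$$\mathcal L(\theta)=V(\theta)+\|\beta_\theta\|^2+O\Big(\delta N(\theta)+\big(\sqrt{N(\theta)}+\|\beta_\theta\|\big)\sqrt{\log n}+\log n\Big).$$
Let $\mu\in[\tau,n^{-1/10}]$. Since $\sum_jd_j^2\theta_j=1/\mu$, we have $V(\theta)\asymp N(\theta)\asymp\mu^{-1/b}$. Hence $\mathcal L(\theta)\asymp\mu^{-1/b}+\|\beta_\theta\|^2$.

If $\mu\ge c\mu_*$, Lemma 12 gives $\|\hat f-f\|=o(1)$, so $\theta_j\asymp1/\mu$ on $J$. Lemma 14 then gives $\|\beta_\theta\|^2\asymp n\mu^{2r}$. Comparing with a candidate near $\mu_*$, and using Lemma 15, we obtain
$$\mathbb P(c\mu_*\le\hat\mu\le C\mu_*)\to1.$$

Consider the problem restricted to $J$ on the whole sample, with $\mu$ in this interval. Its error $h$ is $o_p(1)$, and $q=z-\hat\Sigma h$. Since $\|\hat\Sigma-\Sigma\|=O_p(n^{-1/2})$ and $\Sigma_{iJ}=Q_i\Sigma_{JJ}$, we have, uniformly in $\mu$ and for all $i\notin J$,
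$$q_i=\lambda\big[Q_i(d_jf_j/\|f_j\|)_{j\in J}+o_p(1)\big]+(z_i-Q_iz_J)+o_p(n^{-1/2}),\qquad\lambda\asymp\mu_* .$$

If $r>1-1/(2b)$, then $\sqrt n\mu_*\to\infty$. The inactive optimality conditions hold strictly with probability tending to one, which proves consistency.

In the other cases, with probability tending to one, the event $\hat J=J$ implies
$$\sqrt n\,|\langle g,z_i-Q_iz_J\rangle|\le C\sqrt n\mu_*+o_p(1).$$
By the central limit theorem, $\sqrt n\langle g,z_i-Q_iz_J\rangle$ converges to a centered normal variable of variance $\sigma^2\|\iota(g-Q_i^*g)\|^2$. This variance is positive by (A2). Finally, $\sqrt n\mu_*$ equals one at the threshold and tends to zero below it. ∎

### E.4 Proof of Theorem 5

There are at most $(m_n+1)^{\bar m}$ subfamilies. The constants and the reference $\mu_0$ of Appendix E.1 can be taken common to all of them. In particular, the strong convergence in Lemma 13 involves only the active groups. By a union bound, the three conclusions of Appendix E.1 hold for all subfamilies with probability tending to one.

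For $\mu\in[\mu_0/L,n^{-1/10}]$, the restricted solution then satisfies every inactive optimality condition strictly. The full solution therefore has pattern $J$, and $\mu_0$ respects the cap. At any candidate outside this interval that respects the cap, each training estimate solves the problem of some subfamily. Its validation loss is thus larger than the loss at $\mu_0$. ∎

### E.5 Proof of Theorem 6

We have $\hat f^{LS}-f=(\hat\Sigma+n^{-1/3}I)^{-1}(z-n^{-1/3}f)$. Its norm is $O_p(n^{-1/6})$, by (6) and Lemma 9. With probability tending to one, the active weights are therefore bounded above and away from zero, and the inactive weights are at least $n^{\gamma/7}$.

The random events behind Lemmas 11, 12 and 15 and Corollary 17 do not involve the weights. Their constants require only a lower bound on all weights and an upper bound on the active ones. These results therefore remain valid.

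Fix $t$, and take $\kappa\le\gamma/8$ in (7) and (8). For $\mu\in[n^{-1/2-\kappa},n^{-1/10}]$, equation (5) and Lemmas 11(c) and 14 show that the restricted solution satisfies
$$\|q_i\|\le C(\lambda+\sqrt{t/n})<\lambda d_i\qquad(i\notin J).$$
All solutions in this interval thus have pattern $J$.

Choose a candidate $\mu_0\in[n^{-1/2},2n^{-1/2}]$. If $\mu<n^{-1/2-\kappa}$, then (8) gives $\theta_j\ge cn^{1/2+\kappa}$ on $J$. By the spectral assumption, the number of active eigenvalues in $[n^{-1/2-2\kappa/3},n^{-1/2-\kappa/3}]$ tends to infinity. Each contributes $1-o(1)$ to $G(\theta)$. Hence $G(\theta)\to\infty$ uniformly, while $n\mu_0^2+t$ stays bounded.

Corollary 17 excludes these candidates, and Lemma 15 excludes those above $n^{-1/10}$. Therefore $\limsup\mathbb P(\hat J\ne J)\le Ce^{-t}$, and $t$ is arbitrary. ∎
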